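# A Divisibility Criterion for Achieving the Alpha Bound in the Intersection Class of Combinatorial Multi-Access Coded Caching with Private Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial multi-access network with private caches (CMAP) of Singh, Mahesh and Rajan, each user reads $r$ of $\Lambda$ access caches and one private cache. Their placement stores each bit in $t_a$ access caches and $t_p$ private caches. Delivery then needs at least $\alpha$ transmissions, where $\alpha$ is the generalized independence number of the induced index coding problem. We ask when $\alpha$ transmissions suffice. Put $k=\Lambda-t_a-r$; the case $k\le1$ is elementary. For $k\ge2$, $t_a\ge1$ and $1\le t_p<r$, we prove that $\alpha$ is achievable if and only if $t_a=t_p=1$ and each of $1,2,\ldots,k$ divides $r+1$. This covers the whole intersection class with $t_a,t_p\ge 1$. The converse allows nonlinear delivery, unbounded file size and vanishing error probability. When the criterion holds and there are at least as many files as users, an XOR scheme built from perfect matchings achieves $\alpha$ and is optimal among all uncoded placements.

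## I. Introduction

Coded caching fills caches before the demands are known, so that one later broadcast can serve several users at once. Maddah-Ali and Niesen [1] introduced it for users with dedicated caches. Their scheme is optimal under uncoded placement [2], [3], because it meets the acyclic bound of index coding. The same is true of the scheme in [4] for the combinatorial multi-access network, which has one user for each $r$-subset of $\Lambda$ caches [5]. The acyclic bound was recently shown to be tight for a standard placement in the cyclic multi-access network as well [8].

Singh, Mahesh and Rajan [6] added a private cache to every user of the combinatorial network, obtaining the CMAP system. Their placement composes those of [1] and [4]. In [7] they identified the *intersection class* of parameters, gave a delivery scheme for it, and derived a lower bound from the generalized independence number $\alpha$. Their scheme does not meet their bound.

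The acyclic bound is tight when either kind of cache is used alone. We ask whether it stays tight when the two placements are composed. In the intersection class the answer is arithmetic. For example, when $t_a=t_p=1$ and $\Lambda=r+3$ with $r\ge 3$, the bound $\alpha$ is achievable exactly when $r$ is odd. The reason is that any code approaching $\alpha$, linear or not, yields a perfect matching of the access caches. Perfect matchings also give an optimal code when they exist.

We use several earlier ideas. The order of users with which we compute $\alpha$ underlies the converse in [5]. Our scheme starts from the XORs of [6], [7] and exploits the fact that users can compute some of them locally, as in [10], [11]. Our converse uses the polymatroid description of index codes [12]. Like the alignment chain bounds [13], [14], it propagates forced alignments until they conflict. To our knowledge, the criterion, the matching scheme and the resulting exact rate are new.

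*Organization of the paper:* Section II gives the model and preliminaries. Section III states the results, and Section IV contains the scheme and the converse proofs. Section V compares the results with [7].

*Notations:* We write $[n]=\{1,\ldots,n\}$ and $[a,b]=\{a,\ldots,b\}$. The sets $Q\cup\{a\}$, $Q\cup\{a,b\}$ and $Q\setminus\{a\}$ are written $Q+a$, $Q+ab$ and $Q-a$. Binomial coefficients outside their usual range are zero, and $\oplus$ is bitwise XOR.

## II. System Model and Preliminaries

### A. System Model

A server holds $N$ independent, uniformly distributed files of equal size and broadcasts to $K=\binom{\Lambda}{r}\le N$ users. There are $\Lambda$ access caches of size $M_a$ files. For each $r$-subset $U\subseteq[\Lambda]$, one user reads the access caches in $U$ and a private cache of size $M_p$ files. The rate is the broadcast length divided by the file size. The optimal worst-case rate over all uncoded placements is $R^*_{UC}(M_a,M_p)$.

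Suppose that $t_a=\Lambda M_a/N$ and $t_p=KM_p/N$ are positive integers, and put
$$k=\Lambda-t_a-r,\qquad m=\binom{r+k}{r}.$$
The placement of [7] splits file $n$ into $F=\binom{\Lambda}{t_a}\binom{m}{t_p}$ equal mini-subfiles $W_{n,S,T_1,\ldots,T_{t_p}}$. Here $|S|=t_a$, and $\{T_1,\ldots,T_{t_p}\}$ is a set of distinct $r$-subsets of $[\Lambda]\setminus S$. This mini-subfile is stored in the access caches in $S$ and in the private caches of $T_1,\ldots,T_{t_p}$.

The system is in the *intersection class* if any $t_p+1$ of these $r$-subsets have a common element. In [7, Claim 1] this class is described by the inequality $kt_p<r$.

### B. Index Coding

Fix this placement and distinct demands. We name each user by the set $V=[\Lambda]\setminus U$ of access caches that it does **not** read. Thus $|V|=t_a+k$.

A *group* is a pair $(S,\mathcal T)$, where $|S|=t_a$ and $\mathcal T$ is a family of $t_p+1$ distinct $k$-subsets of $[\Lambda]\setminus S$. The group contains one *message* for each $A\in\mathcal T$. This is the mini-subfile with subfile index $S$ that is demanded by user $S\cup A$ and stored privately by the users $S\cup A'$, $A'\in\mathcal T-A$. Every demanded mini-subfile occurs exactly once in this way. Let $\Omega$ be the set of messages, and define:

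- $E_Q$, the messages with $S\subseteq Q$, for $Q\subseteq[\Lambda]$;
- $D_V$, the messages demanded by user $V$;
- $I_V$, the messages with $S\subseteq V$ and $V\setminus S\notin\mathcal T$.

User $V$ knows every message outside $D_V\cup I_V$, so $I_V$ is its interference.

A set of messages is *generalized independent*, or acyclic, if each nonempty subset has a message whose demander knows no other message of that subset [9]. The largest size of such a set is $\alpha$.

Let $\beta$ be the infimum of the broadcast length, measured in mini-subfiles, over all sequences of codes whose error probability vanishes as the file size grows. It is standard that $\beta\ge\alpha$. We call the alpha bound *achievable* if $\beta=\alpha$.

### C. Some Known Bounds

Take any uncoded placement and any order of the users. Let $\theta_i$ be the fraction of library bits that none of the first $i$ users can read. Averaging the acyclic bound over distinct demands shows that the worst-case rate satisfies [2], [3]
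$$R\ge\sum_{i=1}^{K}\theta_i. \tag{1}$$
For $M_a=N/\Lambda$ and $M_p=0$, the scheme of [4] has rate $\binom{\Lambda}{r+1}/\Lambda$.

### D. Polymatroids

A polymatroid on a finite set is a nondecreasing submodular set function $\rho$ with $\rho(\emptyset)=0$. All our polymatroids also have $\rho(\{z\})\le1$. Write
$$\rho(\mathcal D\mid\mathcal B)=\rho(\mathcal D\cup\mathcal B)-\rho(\mathcal B),\qquad \mathrm{cl}(\mathcal B)=\{z:\rho(\{z\}\mid\mathcal B)=0\}.$$
The closure $\mathrm{cl}$ is monotone and idempotent, and it preserves rank. Call $\mathcal D$ *free over* $\mathcal B$ if $\rho(\mathcal D\mid\mathcal B)=|\mathcal D|$. Submodularity and the chain rule give the following.

- **(P1)** If $\mathcal D$ is free over $\mathcal B$, then each $\mathcal D'\subseteq\mathcal D$ is free over every subset of $\mathrm{cl}(\mathcal B\cup(\mathcal D\setminus\mathcal D'))$.
- **(P2)** If each $\mathcal D_i$ is free over $\mathcal B\cup\bigcup_{l>i}\mathcal D_l$, then $\bigcup_i\mathcal D_i$ is free over $\mathcal B$.
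- **(P3)** If $z\in\mathrm{cl}(\mathcal B+z')$ and $z'$ is free over $\mathcal B+z$, then $z\in\mathrm{cl}(\mathcal B)$.

For (P3), note that $\rho(\mathcal B+z)+1=\rho(\mathcal B+z+z')=\rho(\mathcal B+z')\le\rho(\mathcal B)+1$.

## III. Main Results

Claim 1 computes $\alpha$. Theorem 1 decides when it is achievable. Theorem 2 shows that, in the achievable cases of Theorem 1, no other uncoded placement does better.

**Claim 1.** Let $v_i=\min\{v:\binom vr\ge i\}$. Then
$$\alpha=\sum_{i=1}^{m}\binom{\Lambda-v_i}{t_a}\binom{m-i}{t_p}. \tag{2}$$
This is also the number of groups $(S,\mathcal T)$ for which $[\min S,\Lambda]\setminus S$ is contained in a member of $\mathcal T$.

*Proof:* For an order $V_1,\ldots,V_K$ of the users, put $J_i=D_{V_i}\cap I_{V_1}\cap\cdots\cap I_{V_{i-1}}$. The set $\bigcup_iJ_i$ is acyclic. Conversely, every acyclic set lies in such a union: choose a demander $V_1$ that knows none of its messages, remove $D_{V_1}$, and repeat. Moreover,
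$$|J_i|=\binom{|V_1\cap\cdots\cap V_i|}{t_a}\binom{m-i}{t_p}.$$
Any $i$ users together read at least $v_i$ access caches, so $|V_1\cap\cdots\cap V_i|\le\Lambda-v_i$. Equality holds for all $i$ if the users are listed by nondecreasing $\max U$. This proves (2).

For this order, $\bigcup_iJ_i$ contains one message of $(S,\mathcal T)$ if some demander in the group has $\max U<\min S$, and none otherwise. This is the stated condition. ∎

Call an order of users *nested* if it has the form just used after some relabeling of the caches. The bound in [7, Theorem 4] is $1/F$ times the sum (2) with $v_i$ replaced by $\min\{r+i-1,r+k\}$. Since $v_3=r+1$ for $r\ge2$, it is strictly below $\alpha/F$ throughout the range of the next theorem.

**Theorem 1.** Let $k\ge2$, $t_a\ge1$ and $1\le t_p<r$. For the placement of [7], $\beta=\alpha$ if and only if
$$t_a=t_p=1\quad\text{and}\quad \operatorname{lcm}(1,2,\ldots,k)\ \text{ divides }\ r+1.$$

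*Proof:* Section IV-A proves sufficiency. Sections IV-B to IV-E prove necessity. ∎

*Remark 1:* Only $k\le1$ remains in the intersection class. For $k=0$ there is nothing to send. For $k=1$, the XORs of [7] are indexed by the $(t_p+1)$-subsets $T\subseteq[\Lambda]$, and user $V$ can compute those with $|T\cap V|\ge2$. The others number $\binom r{t_p+1}+(t_a+1)\binom r{t_p}$, which equals (2). Hence the usual MDS compression [10] achieves $\alpha$.

**Theorem 2.** Let $r,k\ge2$, $\Lambda=r+k+1$ and $N\ge K$. Suppose that $\operatorname{lcm}(1,\ldots,k)$ divides $r+1$. Then, for $0\le\lambda\le1$,
$$R^*_{UC}\Big(\frac N\Lambda,\frac{\lambda N}{K}\Big)=\sum_{i=1}^m\frac{\Lambda-v_i}{\Lambda}\Big(1-\frac{\lambda i}{m}\Big). \tag{3}$$

*Proof:* See Section IV-F. ∎

## IV. Achievability Scheme and Lower Bounds

### A. Achievability Scheme

Let $t_a=t_p=1$. For distinct $k$-sets $A,C$ with $A\cup C\ne[\Lambda]$, let $Y_{A,C}$ be the XOR of all messages in the groups $(\{s\},\{A,C\})$, $s\notin A\cup C$. In the intersection class these are the transmissions of [7].

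**Example 1.** Let $\Lambda=6$ and $r=3$, so $k=2$ and $F=60$. Writing $d_U$ for the demand of the user that reads $U$,
$$Y_{12,34}=W_{d_{346},5,126}\oplus W_{d_{126},5,346}\oplus W_{d_{345},6,125}\oplus W_{d_{125},6,345}.$$
The user reading caches $3,4,6$ needs $Y_{12,34}$. It can compute $Y_{12,56}$, whose terms all have subfile index $3$ or $4$. In the same way, every user that needs one of $Y_{12,34},Y_{12,56},Y_{34,56}$ can compute another. It therefore suffices to send $Y_{12,34}\oplus Y_{12,56}$ and $Y_{12,34}\oplus Y_{34,56}$.

The 15 perfect matchings of $[6]$ thus reduce 45 XORs to 30. Similarly, for each cache $a$, the ten XORs with $A\cap C=\{a\}$ reduce to nine. The total is $84=\alpha$, against 105 in [7].

In general, sort the pairs $\{A,C\}$ into classes $\Pi_Z$ according to $Z=A\cap C$. Put $j=k-|Z|$, so that $1\le j\le\min\{k,r\}$. Writing $A=Z\cup e$ and $C=Z\cup f$ identifies $\Pi_Z$ with the pairs $\{e,f\}$ of disjoint $j$-subsets of $[\Lambda]\setminus Z$. The latter set has $r+j+1$ elements. With no divisibility assumption,
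$$\alpha=\sum_Z\big(|\Pi_Z|-\eta_j\big),\qquad \eta_j=\binom{r+j}{j-1}\binom r{j-1}. \tag{4}$$
Indeed, a group $(\{s\},\{A,C\})$ can be counted in Claim 1 only if $s$ is the largest cache outside $A\cup C$. It then fails to be counted exactly when both $e$ and $f$ have an element above $s$. This means that one of them, say $e$, contains the largest cache outside $Z$, and $f$ contains the largest cache outside $Z\cup e$. There are $\eta_j$ such pairs.

Now assume the divisibility condition of Theorem 1.

*Placement Phase:* Use the placement of Section II-A.

*Delivery Phase:* Fix $Z$ and put $h=(r+1)/j$. Consider the partitions of $[\Lambda]\setminus Z$ into $h+1$ blocks of size $j$. Every pair $\{e,f\}\in\Pi_Z$ occurs as two blocks in the same positive number of partitions. Split $Y_{Z\cup e,Z\cup f}$ into equal pieces, one for each such partition. Each partition then owns $L=\binom{h+1}2$ pieces $y_1,\ldots,y_L$. For each $Z$ and each partition, the server sends $y_1\oplus y_2,\ldots,y_1\oplus y_L$.

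*Decodability:* Suppose that user $V=(Z\cup e)+s$ demands a message in $Y_{Z\cup e,Z\cup f}$. In a partition containing $e$ and $f$, the cache $s$ lies in a third block $g$. All subfile indices in $Y_{Z\cup e,Z\cup g}$ lie outside $V$, so the user computes this XOR from its access caches. It thus knows one piece of the partition and recovers all the others.

Doing this for each such partition gives $Y_{Z\cup e,Z\cup f}$. Its terms with subfile index other than $s$ are in the user's access caches. Of the two remaining terms, one is in the user's private cache and the other is the demanded message. The argument holds for every demand vector.

*Rate Characterization:* We have $|\Pi_Z|=\frac12\binom{r+j+1}{j}\binom{r+1}{j}=L\eta_j$. The class $\Pi_Z$ therefore costs $|\Pi_Z|(1-1/L)=|\Pi_Z|-\eta_j$ transmissions. By (4), the total is $\alpha$.

### B. Structure Forced by the Alpha Bound

In Sections IV-B to IV-E we assume the hypotheses of Theorem 1 and that $\beta=\alpha$. In particular $r\ge2$.

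**Claim 2.** There is a polymatroid $\rho$ on $\Omega$ such that $\rho(\Omega)=\alpha$ and $D_V$ is free over $I_V$ for every user $V$.

*Proof:* Take codes with mini-subfiles of $\ell\to\infty$ bits, vanishing error probability, and broadcasts $X$ of $(\beta+o(1))\ell$ bits. For $\mathcal B\subseteq\Omega$, let $\rho_\ell(\mathcal B)$ be $1/\ell$ times the entropy of $X$ given all mini-subfiles of the library outside $\mathcal B$. As the mini-subfiles are independent, $\rho_\ell$ is a polymatroid. Fano's inequality gives $\rho_\ell(D_V\mid I_V)=|D_V|-o(1)$.

Let $\rho$ be a subsequential limit. Then $D_V$ is free over $I_V$, and $\rho(\Omega)\le\beta=\alpha$. By (P2), the set $\bigcup_iJ_i$ of Claim 1 is free, so $\rho(\Omega)\ge\alpha$. ∎

Call a group $(S,\mathcal T)$ *$Q$-active* if $S\subseteq Q$ and $Q\setminus S$ lies in a member of $\mathcal T$. For $S\subseteq Q$, this says that some user $V\supseteq Q$ demands a message of the group.

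**Claim 3.**

(a) For every user $V$, $\mathrm{cl}(E_V)=\Omega$.

(b) Let $|Q|\le t_a+k$ and $p\in Q$. Every group in $E_Q$ that is not $Q$-active lies in $\mathrm{cl}(E_{Q-p})$.

(c) All messages of a group have the same closure.

*Proof:* We first show that, for each user $V$ and each $p\in V$,
$$D_V\setminus E_{V-p}\ \text{ is free over }\ I_V\cup E_{V-p}. \tag{5}$$
Let $V'\ne V$ be a user containing $V-p$. Some nested order starts with $V',V$. For this order, $\bigcup_{i\ge2}J_i$ is a free subset of $I_{V'}$ of size $\alpha-|D_{V'}|$. Claim 2 gives $\rho(I_{V'})\le\alpha-|D_{V'}|$, so the closure of this subset contains $I_{V'}$. The subset also lies in $I_V\cup(D_V\cap E_{V-p})$. Hence
$$I_{V'}\subseteq\mathrm{cl}\big(I_V\cup(D_V\cap E_{V-p})\big).$$
This holds trivially for $V'=V$ too. There are $r+1$ users containing $V-p$, whereas $|\mathcal T|=t_p+1\le r$. So each message of $E_{V-p}$ lies in $I_{V'}$ for one of them. Now (P1) gives (5).

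Next fix $Q$ and $p$, and list the users containing $Q$ in any order. Let $n(Q,p)$ be the number of $Q$-active groups with $p\in S$. From each of these groups, select the message with the earliest listed demander. Let $\mathcal O$ be the union of the groups in $E_Q$ that are not $Q$-active.

The messages selected for a user $V$ lie in $D_V\setminus E_{V-p}$. Those selected for later users, and those of $\mathcal O$, lie in $I_V$. By (5) and (P2),
$$\rho(E_Q)\ \ge\ n(Q,p)+\rho(E_{Q-p}\cup\mathcal O)\ \ge\ n(Q,p)+\rho(E_{Q-p}). \tag{6}$$
Sum (6) over $Q=[p,\Lambda]$ for $p\in[r+1,\Lambda]$. By Claim 1, the numbers $n(Q,p)$ add up to $\alpha=\rho(\Omega)$. Hence $\rho(E_{[r+1,\Lambda]})=\alpha$ and all these inequalities are equalities. Relabeling the caches proves (a), and gives equality in (6) for all $Q$ and $p$. This proves (b).

For (c), take $Q=S$. Equality in (6) gives $\rho(E_S)=\binom m{t_p+1}$, which is the number of groups in $E_S$. Given $\mathcal T$, list first the users $S\cup A$ with $A\notin\mathcal T$. Each other group in $E_S$ has its message selected for one of these users, and $(S,\mathcal T)$ is interference for all of them. By (P2), these $\binom m{t_p+1}-1$ messages are free over $(S,\mathcal T)$. So this group has rank at most one. Each of its messages has rank one, which proves (c). ∎

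By (c), **we now treat each group as a single element**, and $D_V$ denotes the set of groups with a message demanded by $V$. Then $E_V$ is the disjoint union of $D_V$ and $I_V$, and $D_V$ is still free over $I_V$. Part (b) gives
$$I_V\subseteq\mathrm{cl}(E_{V-p})\qquad(p\in V). \tag{7}$$
Let $|S_0|=t_a-1$. Let $C$ be a set of at most $k$ caches that is disjoint from $S_0$ and lies in no member of $\mathcal T$. Then
$$(S_0+s,\mathcal T)\in\mathrm{cl}(E_{S_0\cup C}). \tag{8}$$
This is trivial if $s\in C$. Otherwise it is (b) with $Q=(S_0\cup C)+s$ and $p=s$.

Define the *support* of a group $z$ at user $V$ by
$$\mathrm{supp}_V(z)=\{z'\in D_V: z\notin\mathrm{cl}(E_V-z')\}.$$
If $\mathcal B\subseteq E_V$ and $z\in\mathrm{cl}(\mathcal B)$, then
$$\mathrm{supp}_V(z)\subseteq\mathcal B\quad\text{and}\quad z\in\mathrm{cl}\big((\mathcal B\cap I_V)\cup\mathrm{supp}_V(z)\big). \tag{9}$$
The first statement is immediate. For the second, each $z'\in D_V$ is free over $\mathrm{cl}(E_V-z')$, so (P3) deletes the elements of $D_V\setminus\mathrm{supp}_V(z)$ from $\mathcal B$ one at a time. In particular, for $\mathcal B,\mathcal B'\subseteq E_V$,
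$$\mathrm{cl}(\mathcal B)\cap\mathrm{cl}(\mathcal B')\subseteq\mathrm{cl}\big(\mathcal B\cap(I_V\cup\mathcal B')\big). \tag{10}$$

### C. Necessity of $t_p=1$

Suppose that $t_p\ge2$. We show that a family $\mathcal T$ containing an induced path on four caches leads to a contradiction.

Choose disjoint sets $S_0$ and $Z$ of sizes $t_a-1$ and $k-2$, and put $O=S_0\cup Z$. There are $r+3\ge5$ other caches; call five of them $1,\ldots,5$. In this subsection we omit $O$ from subscripts and user names. Thus $E_{ij}=E_{O+ij}$, and each triple $ijl$ is a user. Put $H_{ij}=\mathrm{cl}(E_{ij})$. For distinct $i,j,l$, applying (10) and (7) at user $ijl$ gives
$$H_{ij}\cap H_{il}\subseteq\mathrm{cl}(E_{ij}\cap H_{il}). \tag{11}$$

Since $3\le t_p+1\le r\le m-3$, there is a group $z=(S_0+5,\mathcal T)$ with
$$Z+12,\ Z+23,\ Z+34\in\mathcal T,\qquad Z+13,\ Z+14,\ Z+24\notin\mathcal T.$$
It lies in $H_{13}$, $H_{14}$ and $H_{24}$ by (8), and trivially in every $H_{i5}$. It is demanded by users $125$, $235$ and $345$. In particular, $z\notin H_{12}\cup H_{34}$.

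By (11), $z$ is in the closures of both $\mathcal B=E_{13}\cap H_{35}$ and $\mathcal B'=E_{14}\cap H_{24}$. Apply (10) at user $134$. Since $I_{134}\subseteq H_{34}$ and $E_{13}\cap E_{14}\subseteq E_{12}$, we get
$$z\in\mathrm{cl}\big((H_{34}\cap H_{35})\cup(H_{24}\cap H_{12})\big).$$

By (11), $z$ is then in the closure of $\mathcal B=(E_{34}\cap H_{35})\cup(E_{24}\cap H_{12})$. It is also in the closure of $\mathcal B'=E_{24}\cap H_{25}$. Apply (10) at user $234$. Since $I_{234}\subseteq H_{23}$, we get
$$z\in\mathrm{cl}\big(E_{23}\cup(H_{34}\cap H_{35})\cup(H_{12}\cap H_{25})\big).$$

A last use of (11) gives
$$z\in\mathrm{cl}\big(E_{23}\cup(E_{35}\cap H_{34})\cup(E_{25}\cap H_{12})\big)\subseteq\mathrm{cl}(E_{235}-z).$$
This contradicts $z\in D_{235}$. Hence $t_p=1$.

### D. Necessity of $t_a=1$

We first show that the closure of a group depends only on its family. Let $z=(S_0+s,\mathcal T)$ and $(S_0+w,\mathcal T)$ be groups. By (8), $z\in\mathrm{cl}(E_{S_0+w})$. For each $k$-set $A\notin\mathcal T$ disjoint from $S_0+w$, we also have $z\in\mathrm{cl}(E_{S_0\cup A})$. So (10), at user $(S_0\cup A)+w$, deletes from $E_{S_0+w}$ all groups whose family contains $A$. After doing this for every such $A$, only $(S_0+w,\mathcal T)$ remains. By symmetry the two groups have the same closure. Exchanging one cache at a time extends this to all groups with family $\mathcal T$.

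We write $\langle A,C\rangle$ for any group with family $\{A,C\}$. The next claim holds for every $t_a\ge1$.

**Claim 4.** Let $z=\langle A,C\rangle$, and let $S_0$ be a $(t_a-1)$-set disjoint from $A\cup C$. Let $w\notin S_0\cup A$ and $V=(S_0\cup A)+w$.

(a) If $|A\setminus C|\ge2$, every group in $\mathrm{supp}_V(z)$ has the form $(S_0+w,\{A,C'\})$.

Now suppose that $z'=(S_0+w,\{A,C'\})\in\mathrm{supp}_V(z)$ and $C'\ne C$.

(b) We have $w\in C$ and $A\cap C'\subseteq C$.

(c) If $A\cap C=A\cap C'=Z$ and $|Z|=k-2$, then $C\cap C'=Z$.

*Proof:* (a) For $p\in A$, the set $A+w-p$ is neither $A$ nor $C$. By (8) and (9), $\mathrm{supp}_V(z)\subseteq E_{V-p}$. Intersecting over $p\in A$ gives (a).

For the other parts, let $V''=(S_0\cup C')+w$ and $\mathcal N=\mathrm{cl}(E_{V''}-z')$. User $V''$ demands $z'$, so $z'$ is free over $\mathcal N$. By (8), $z\in\mathrm{cl}(E_{S_0\cup C'})\subseteq\mathcal N$.

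(b) If $w\notin C$, then $E_V-z'$ contains a group with the family of $z$. This contradicts $z'\in\mathrm{supp}_V(z)$.

If $A\cap C'\not\subseteq C$, then $(A\cap C')+w$ lies in neither $A$ nor $C$. So $z\in\mathrm{cl}(E_{V\cap V''})$ by (8). Both $z$ and $E_{V\cap V''}-z'$ lie in $\mathcal N$, so (P3) gives $z\in\mathrm{cl}(E_V-z')$. This is the same contradiction.

(c) Suppose not. Then $C=Z+wy$ and $C'=Z+xy$ for some $x,y$. Choose $a\in A\setminus Z$, and put $O=S_0\cup Z$ and $Q=O+aw$. By (8), $z\in\mathrm{cl}(E_Q)$. We examine the support of $z$ at each user $Q+u$.

- If $u\ne y$, then $z\in\mathrm{cl}(E_{O+wu})$ by (8). The support therefore lies in $E_Q\cap E_{O+wu}=E_{O+w}$.
- If $u=y$, call the support $\mathcal B$. Apply (a) and (b) with $A$ and $C$ interchanged. They show that $\mathcal B$ consists of groups $(S_0+a,\{C,C^*\})$, and that $C^*\ne C'$ because $C\cap C'\not\subseteq A$. By (8), $\mathcal B\subseteq\mathrm{cl}(E_{S_0\cup C'})\subseteq\mathcal N$.

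Starting from $E_Q$, apply (9) at these users in turn. Each remaining group lies in $E_{O+w}\cup\mathcal B$ or is not $Q$-active. By Claim 3(b), it follows that $z\in\mathrm{cl}(E_{O+w}\cup\mathcal B)$. The set $\mathcal N$ contains $z$, $\mathcal B$ and $E_{O+w}-z'$, so (P3) deletes $z'$. Since $Q\subseteq V$, we again obtain the contradiction $z\in\mathrm{cl}(E_V-z')$. ∎

Now suppose that $t_a\ge2$. Choose disjoint sets $S_1$, $Z$ and $\{a,b,w,y\}$ of sizes $t_a-2$, $k-2$ and $4$. Let $P$ be the set of the other $r\ge2$ caches. Put
$$A=Z+ab,\qquad C=Z+wy,\qquad z=\langle A,C\rangle,\qquad Q=(S_1\cup A)+w.$$
For $u\in P$, let $\mathcal B_u=\mathrm{supp}_{Q+u}(z)$. By Claim 3(a) and (9),
$$z\in\mathrm{cl}(I_{Q+u}\cup\mathcal B_u). \tag{12}$$
Claim 4, with $S_0=S_1+u$, shows that each element of $\mathcal B_u$ is some $\langle A,C'\rangle$ with $C'$ disjoint from $S_1+uw$. It also shows that
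$$Z\subseteq C'\ \Longrightarrow\ C'\setminus Z\subseteq P-u. \tag{13}$$

Fix distinct $u,s\in P$. User $V^*=(S_1\cup A)+us$ demands a group $z^*$ with the family of $z$. By (7), $I_{Q+u}\subseteq\mathrm{cl}(E_{Q+u-w})\subseteq\mathrm{cl}(E_{V^*}-z^*)$. So (12) forces $z^*\in\mathrm{supp}_{V^*}(z')$ for some $z'=\langle A,C'\rangle\in\mathcal B_u$. Claim 4(b) gives $Z\subseteq C'$. By (13), $C'=Z\cup f$ for a pair $f\subseteq P-u$.

As $y\notin C'$, user $Q+y$ demands a group $z'_y$ with the family of $z'$. Put $\mathcal N=\mathrm{cl}(E_{Q+y}-z'_y)$, so that $z'$ is free over $\mathcal N$. For every $v\in P$, the set $\mathcal N$ contains $I_{Q+v}$ by (7). It also contains every $\langle A,C''\rangle\in\mathcal B_v$ with $C''\ne C'$. Otherwise Claim 4(b), with $S_0=S_1+w$, would give $Z+y\subseteq C''$, contrary to (13).

Take $v\in f$. No element of $\mathcal B_v$ has family $\{A,C'\}$, so (12) for $v$ gives $z\in\mathcal N$. Then (P3) deletes $z'$ from (12) for $u$. This contradicts $z'\in\mathrm{supp}_{Q+u}(z)$. Hence $t_a=1$.

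### E. Necessity of Divisibility

We now have $t_a=t_p=1$. Identify groups with the same family, so that the ground set is the union of the classes $\Pi_Z$ of Section IV-A. List the classes by nondecreasing $|Z|$. Let $\sigma_Z$ be the polymatroid on $\Pi_Z$ obtained by conditioning $\rho$ on all earlier classes. By the chain rule,
$$\sum_Z\sigma_Z(\Pi_Z)=\alpha. \tag{14}$$

Fix $Z$, put $j=k-|Z|$, and consider the dual polymatroid
$$\mu(\mathcal B)=|\mathcal B|+\sigma_Z(\Pi_Z\setminus\mathcal B)-\sigma_Z(\Pi_Z).$$
It is submodular, and it is nondecreasing because singletons have $\sigma_Z$-rank at most one. Below, all caches and $j$-sets are taken in $[\Lambda]\setminus Z$. For a $j$-set $e$, let $\Gamma_e$ be the set of pairs $\{e,f\}\in\Pi_Z$. For $w\notin e$, let $\Gamma_e^w$ consist of those with $w\in f$. We claim that
$$\mu(\Gamma_e)=\mu(\Gamma_e^w)\le\binom r{j-1}. \tag{15}$$

To see this, put $A=Z\cup e$, $V=A+w$ and $\mathcal D=\Gamma_e\setminus\Gamma_e^w\subseteq D_V$. The set $\mathcal D$ is free in $\rho$ over $\mathrm{cl}(E_V\setminus\mathcal D)$. By (8), this closure contains every group whose family does not contain $A$. It also contains each $\langle A,C\rangle$ in an earlier class: such a group has $Z\not\subseteq C$, so its support at $V$ misses $\mathcal D$ by Claim 4(b). Therefore
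$$\sigma_Z(\Pi_Z\setminus\Gamma_e^w)=\sigma_Z(\Pi_Z\setminus\Gamma_e)+|\mathcal D|.$$
This is the equality in (15). The inequality holds because $|\Gamma_e^w|=\binom r{j-1}$.

For a family $\mathcal F$ of $j$-sets, put $\Gamma_{\mathcal F}=\bigcup_{f\in\mathcal F}\Gamma_f$. Fix a cache $u$. For each $f\in\mathcal F$, the set $\bigcup_{e\ni u}(\Gamma_e\cap\Gamma_{\mathcal F})$ contains $\Gamma_f$ if $u\in f$, and contains $\Gamma_f^u$ otherwise. By (15),
$$\mu(\Gamma_{\mathcal F})=\mu\Big(\bigcup_{e\ni u}(\Gamma_e\cap\Gamma_{\mathcal F})\Big). \tag{16}$$
Taking $\mathcal F$ to be all $j$-sets gives
$$|\Pi_Z|-\sigma_Z(\Pi_Z)=\mu(\Pi_Z)=\mu\Big(\bigcup_{e\ni u}\Gamma_e\Big)\le\sum_{e\ni u}\mu(\Gamma_e)\le\eta_j.$$
By (4) and (14), equality holds throughout, for every $Z$ and $u$. Thus $\mu$ is additive on the sets $\Gamma_e$ with $e\ni u$. By submodularity, it is then additive on any choice of subsets of them. So (16) gives, for all $\mathcal F$ and $u$,
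$$\mu(\Pi_Z)-\mu(\Gamma_{\mathcal F})=\sum_{e\ni u}\big[\mu(\Gamma_e)-\mu(\Gamma_e\cap\Gamma_{\mathcal F})\big]. \tag{17}$$

The left side of (17) equals $\eta_j>0$ for $\mathcal F=\emptyset$. Choose a maximal family $\mathcal F$ for which it is positive. For each $u$, some $e\ni u$ has a positive term on the right, and this forces $e\notin\mathcal F$. Any other $j$-set $e'\ni u$ satisfies $\Gamma_e\cap\Gamma_{e'}=\emptyset$. Adding $e'$ to $\mathcal F$ therefore leaves that term unchanged, while all other terms stay nonnegative. By maximality, $e'\in\mathcal F$.

Hence each cache outside $Z$ lies in exactly one $j$-set outside $\mathcal F$. These sets partition $r+j+1$ caches, so $j$ divides $r+1$.

This holds for every $j\le\min\{k,r\}$. Since $r\ge2$ does not divide $r+1$, we must have $k<r$. Therefore $\operatorname{lcm}(1,\ldots,k)$ divides $r+1$, and Theorem 1 is proved. ∎

### F. Optimality under Uncoded Placement

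We prove Theorem 2. The right side of (3) is $R_0-\lambda\nu$, where
$$R_0=\sum_{i=1}^m\frac{\Lambda-v_i}{\Lambda}=\frac1\Lambda\binom{\Lambda}{r+1}=\frac m{r+1},\qquad \nu=\sum_{i=1}^m\frac{i(\Lambda-v_i)}{\Lambda m}\ge\frac{m+1}{2\Lambda}.$$
The scheme of [4] achieves $R_0$ at $\lambda=0$. Section IV-A achieves $\alpha/F=R_0-\nu$ at $\lambda=1$. Memory sharing gives the values in between.

For the converse, take any uncoded placement. Apply (1) to a nested order with the caches relabeled uniformly at random. For a library bit, let $\phi$ be the expected number of indices $i$ such that none of the first $i$ users can read it. The rate is at least the average of $\phi$ over all bits.

Suppose that the bit is stored in $\tau$ access caches and $l$ private caches. The averages of $\tau$ and $l$ over all bits are at most $1$ and $\lambda$. It therefore suffices to prove
$$\phi\ge(2-\tau)R_0-\nu l. \tag{18}$$
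For $\tau\ge2$ this is trivial.

For $\tau=1$, the first $i\le m$ users all miss the access cache holding the bit with probability $(\Lambda-v_i)/\Lambda$. Given this event, each of them is uniform among the $m$ users that miss this cache. The union bound gives
$$\phi\ge\sum_{i=1}^m\frac{\Lambda-v_i}{\Lambda}\Big(1-\frac{il}m\Big)=R_0-\nu l.$$

For $\tau=0$, put $h=(r+1)/2$ and $c=\lceil2R_0\rceil=\lceil m/h\rceil\le K$. The union bound gives $\phi\ge c-c(c+1)l/(2K)$. Since $K=m\Lambda/(k+1)$, (18) follows once we show
$$c(c+1)(k+1)\le m(m+1).$$
The hypotheses imply that $k$ is a proper divisor of $r+1$ and that $h$ is an integer, so $2\le k\le h$. If $h=2$, then $k=2$, $m=10$ and $c=5$, and the inequality reads $90\le110$. If $h\ge3$, then $m\ge\binom{r+2}2=h(2h+1)\ge7h$, and so
$$c(c+1)(k+1)\le\frac{8m}{7h}\cdot\frac{9m}{7h}\,(h+1)<m^2.$$
This proves (18) and Theorem 2. ∎

## V. Numerical Comparisons

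The table lists numbers of transmissions for six systems in the intersection class, all with $t_a=t_p=1$. Dividing by $F$ gives rates.

| $(\Lambda,r)$ | $k$ | $F$ | Bound of [7] | $\alpha$ | Scheme of [7] | Optimum $\beta$ |
|---|---|---|---|---|---|---|
| $(6,3)$ | 2 | 60 | 71 | 84 | 105 | $84$ |
| $(7,4)$ | 2 | 105 | 146 | 179 | 210 | $>179$ |
| $(8,5)$ | 2 | 168 | 269 | 335 | 378 | $335$ |
| $(10,7)$ | 2 | 360 | 734 | 917 | 990 | $917$ |
| $(9,5)$ | 3 | 504 | 1866 | 2855 | 3486 | $2855$ |
| $(11,7)$ | 3 | 1320 | 7850 | 11837 | 13530 | $>11837$ |

The system with $(\Lambda,r)=(10,7)$ and $t_a=1$ is plotted in [7] for $t_p=1,2,3$. At $t_p=1$, its optimal rate over all uncoded placements is $917/360\approx2.547$, compared with the rate $2.75$ achieved in [7]. At $t_p=2$ and $t_p=3$, Theorem 1 shows that no delivery for the placement of [7] approaches $\alpha$.

## VI. Conclusions

For the placement of [7], we determined when the alpha bound is achievable throughout the intersection class with $t_a,t_p\ge1$. Apart from the elementary case $k\le1$, this happens exactly when $t_a=t_p=1$ and $\operatorname{lcm}(1,\ldots,k)$ divides $r+1$. In those cases the matching scheme is optimal among all uncoded placements. In the other cases we proved that $\beta-\alpha$ is positive, but we did not determine its size. We also did not treat $t_p\ge r$, which for $k\ge1$ lies outside the intersection class.
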